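\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\title{Algebraic solution of constrained ordered median location problems with Chebyshev and rectilinear distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
Krivulin solved in closed form the constrained problem of placing a facility in $\mathbb{R}^{n}$ so that the largest of its weighted Chebyshev distances to $m$ given points is minimal. We keep all weights, addends and constraints of that problem, and replace the largest distance by an arbitrary nonnegative combination of the $k$ largest. The minimum is expressed through tropical polynomials in the terms of the minimax formula, with at most $k$ factors in each monomial, and all optimal locations are described. The number of given points needed to determine the minimum is bounded independently of $m$ and $n$. In the worst case it is exactly $2k$ for nonincreasing coefficients, $\Theta(k^{2})$ in the absence of weights and scaling, and $k^{\Theta(k)}$ in general. An exact solution is found in $(2k)^{O(k)}(mn+n^{3})$ operations, although the objective need not be convex. Under the Exponential Time Hypothesis, the first factor cannot be lowered to $k^{o(k)}$. For $k=1$, the results give the minimax solution, with the time $O(m^{2}n^{2}+n^{3})$ reduced to $O(mn+n^{3})$.
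\\

\textbf{Key-Words:} tropical optimization, single-facility location problem, ordered median, Chebyshev and rectilinear distances, Helly-type theorem, fixed-parameter tractability
\\

\textbf{MSC (2020):} 90C24, 15A80, 90B85, 52A35, 68Q27
\end{abstract}

\section{Introduction}

The two classical criteria of location theory judge a site by the total cost of serving all clients and by the cost of serving the worst-placed client. Both belong to the family of ordered medians \cite{NP}, in which the costs are first sorted and then added with coefficients that depend on their ranks. The family also contains the sum of the $k$ largest costs (the $k$-centrum criterion), as well as quantiles and trimmed sums, which disregard outliers and are not convex.

Tropical algebra has proved well suited to the minimax criterion. Krivulin used it to solve constrained problems with Chebyshev and rectilinear distances, first without weights \cite{K14,K17} and then with weights \cite{K20}. The purpose of this paper is to extend the last solution to all ordered medians with nonnegative coefficients.

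Let $\bm{p}_{j}=(p_{ij})\in\mathbb{R}^{n}$, where $j=1,\ldots,m$, be points with weights $w_{j}>0$, addends $h_{j}$ and distance bounds $d_{j}>0$. The cost of point $j$ at a site $\bm{x}$ is
\[
\varphi_{j}(\bm{x})=w_{j}\mathrm{d}_{\infty}(\bm{x},\bm{p}_{j})+h_{j},
\qquad
\mathrm{d}_{\infty}(\bm{x},\bm{p}_{j})=\max_{1\leq i\leq n}|x_{i}-p_{ij}|.
\]
The feasible set is the most general one treated in \cite{K20}:
\[
X=\{\bm{x}\mid b_{ii'}+c_{i'}x_{i'}\leq c_{i}x_{i},\ f_{i}\leq x_{i}\leq g_{i},\ \mathrm{d}_{\infty}(\bm{x},\bm{p}_{j})\leq d_{j}\ \text{for all }i,i',j\},
\]
where $c_{i}\ne0$ and $f_{i}\leq g_{i}$ are real, and $b_{ii'}$ is real or $-\infty$.

Denote the entries of a vector $\bm{z}$ in sorted order by $z_{(1)}\geq z_{(2)}\geq\cdots$. Given $k\leq m$ and coefficients $\lambda_{1},\ldots,\lambda_{k}\geq0$ with $\lambda_{k}>0$, we study the problem
\begin{equation}
\begin{aligned}
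&\text{min}&&\Phi(\varphi_{1}(\bm{x}),\ldots,\varphi_{m}(\bm{x})),
\qquad
\Phi(\bm{z})=\lambda_{1}z_{(1)}+\cdots+\lambda_{k}z_{(k)};
\\
&\text{s.~t.}&&\bm{x}\in X.
\end{aligned}
\label{P}
\end{equation}
Its minimum is denoted by $\theta$. For a set $J$ of at least $k$ points, $\theta(J)$ is the minimum over the same set $X$ when only the costs of the points in $J$ are ranked. This value cannot decrease when $J$ grows. We call $J$ a \emph{determining set} if $\theta(J)=\theta$.

The main theorem of \cite[Theorem~5]{K20} covers the case $k=1$. It gives $\theta$ as the maximum of explicit terms, each of which involves the costs of at most two points, and it parametrizes all solutions. Evaluation of the formula takes $O(m^{2}n^{2}+n^{3})$ operations. In particular, two points determine the minimum in every dimension, whereas the Euclidean problem may need $n+1$ points.

The known methods for $k>1$ are mostly numerical. If the coefficients do not increase, then \eqref{P} reduces to a linear program. Fast algorithms for convex rectilinear problems of fixed dimension are given in \cite{KNPT,OT}. Conic formulations and convergent hierarchies of semidefinite relaxations for any dimension appear in \cite{BEP,BPE}. For arbitrary coefficients, an exact solution can be found by enumerating either the orders of the largest costs or the regions in which the order is constant (see \cite{NP}). The exponent of $m$ in the running time then grows with $k$ or with $n$. Explicit results are known for the total cost, which is related by duality to matchings in \cite{TM,E} and to the transportation problem in \cite{CJ}.

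We obtain the following results.
\begin{enumerate}
\item For all nonnegative coefficients, we give a formula for $\theta$, of polynomial length for each fixed $k$, and describe all solutions (Theorems~\ref{T-convex} and~\ref{T-general}). When $w_{j}=|c_{i}|=1$, the $k$-centrum value is half of a largest tropical minor of order $k$ (Corollary~\ref{C-minor}).
\item The worst-case size of a smallest determining set is exactly $2k$ for nonincreasing coefficients, is $\Theta(k^{2})$ when $w_{j}=|c_{i}|=1$, and is $k^{\Theta(k)}$ in general (Theorem~\ref{T-sharp}).
\item Problem \eqref{P} is solved exactly in $(2k)^{O(k)}(mn+n^{3})$ operations (Theorem~\ref{T-time}). Up to the constant in the exponent, the dependence on $k$ is optimal under the Exponential Time Hypothesis (Theorem~\ref{T-ETH}).
\end{enumerate}
To our knowledge, neither the bounds in the second item nor an exact algorithm whose polynomial degree is independent of both $k$ and $n$ has appeared before.

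Several ingredients are borrowed. The first step is the argument of \cite{K20}, applied with one parameter for each point. It rests on the pairwise intersection property of Chebyshev balls \cite{AP}. The search tree and the sparsification rule used below are modeled on those for vertex cover \cite{CFK}, and branching on a basis of a linear program appears in \cite{Mat}. The pruning of linear functions follows Megiddo \cite{Meg}. The hardness proof starts from a problem introduced by Soca{\l}a \cite{So}.

\section{Elements of Max-Plus Algebra}

Max-plus algebra is the set $\mathbb{R}\cup\{-\infty\}$ with the operations $x\oplus y=\max\{x,y\}$ and $x\otimes y=x+y$. The tropical power $x^{\xi}$ is the ordinary product $\xi x$. A tropical monomial $\bigotimes_{e}x_{e}^{\xi_{e}}$ is therefore the linear form $\sum_{e}\xi_{e}x_{e}$, and a tropical polynomial is a maximum of finitely many such forms.

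Products of matrices and vectors, and all formulas that contain $\oplus$, are understood tropically. Other formulas use ordinary arithmetic, and $\langle\cdot,\cdot\rangle$ is the ordinary inner product. For a real column vector $\bm{y}$, the row vector $\bm{y}^{-}$ has the entries $-y_{i}$. For a vector $\bm{\mu}$ and a set of indices $J$, we write $\mu(J)=\sum_{j\in J}\mu_{j}$.

For a matrix $\bm{B}$ of order $n$, let $\mathop\mathrm{Tr}(\bm{B})$ be the largest diagonal entry in the matrices $\bm{B},\ldots,\bm{B}^{n}$. Its Kleene star is $\bm{B}^{\ast}=(b_{ii'}^{\ast})=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}$, where $\bm{I}$ is the tropical identity matrix. The next statement combines Lemma~1 and Theorem~2 of \cite{K20}.

\begin{lemma}\label{L-star}
Let $\bm{s}$ and $\bm{t}$ be real vectors. The inequality $\bm{B}\bm{y}\oplus\bm{s}\leq\bm{y}\leq\bm{t}$ is solvable if and only if $\mathop\mathrm{Tr}(\bm{B})\leq0$ and $\bm{t}^{-}\bm{B}^{\ast}\bm{s}\leq0$. In that case, its solutions are the vectors $\bm{y}=\bm{B}^{\ast}\bm{v}$ with $\bm{s}\leq\bm{v}\leq(\bm{t}^{-}\bm{B}^{\ast})^{-}$.
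\end{lemma}

The largest tropical minor of order $k$ of a matrix $\bm{A}$, denoted by $\delta_{k}(\bm{A})$, is the largest ordinary sum of $k$ entries in distinct rows and distinct columns.

Put $\Lambda_{0}=0$, $\Lambda_{\rho}=\lambda_{1}+\cdots+\lambda_{\rho}$ for $1\leq\rho\leq k$, and $\Lambda_{\rho}=\Lambda_{k}$ for $\rho>k$. If $\lambda_{1}\geq\cdots\geq\lambda_{k}$, then the rearrangement inequality and Rado's description of the permutohedron \cite{R} give
\begin{equation}
\Phi(\bm{z})=\max\Big\{\langle\bm{\mu},\bm{z}\rangle\ \Big|\ \sum_{j}\mu_{j}=\Lambda_{k},\ \mu(J)\leq\Lambda_{|J|}\ \text{for all }J\Big\}.
\label{E-Rado}
\end{equation}

\section{Location with Chebyshev Distance}

We begin by finding which vectors of costs can be attained. Put $y_{i}=c_{i}x_{i}$, $o_{ij}=c_{i}p_{ij}$ and $\kappa_{ij}=|c_{i}|/w_{j}$. Let $\bm{B}=(b_{ii'})$ and
\begin{align*}
s_{i}&=\max\big\{\max_{j}(o_{ij}-|c_{i}|d_{j}),\ \min\{c_{i}f_{i},c_{i}g_{i}\}\big\},
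\\
t_{i}&=\min\big\{\min_{j}(o_{ij}+|c_{i}|d_{j}),\ \max\{c_{i}f_{i},c_{i}g_{i}\}\big\}.
\end{align*}
The condition $\bm{x}\in X$ becomes $\bm{B}\bm{y}\oplus\bm{s}\leq\bm{y}\leq\bm{t}$. By Lemma~\ref{L-star}, the problem is feasible exactly when
\begin{equation}
\mathop\mathrm{Tr}(\bm{B})\leq0,
\qquad
\bm{t}^{-}\bm{B}^{\ast}\bm{s}\leq0.
\label{E-feasible}
\end{equation}
We assume \eqref{E-feasible} from now on. Since $X$ is compact, the minimum is attained.

For $\bm{z}\in\mathbb{R}^{m}$, let $X(\bm{z})$ be the set of $\bm{x}\in X$ such that $\varphi_{j}(\bm{x})\leq z_{j}$ for all $j$. These bounds on the costs are equivalent to $\bm{q}(\bm{z})\leq\bm{y}\leq\bm{r}(\bm{z})$, where
\[
q_{i}(\bm{z})=\max_{j}(o_{ij}-\kappa_{ij}(z_{j}-h_{j})),
\qquad
r_{i}(\bm{z})=\min_{j}(o_{ij}+\kappa_{ij}(z_{j}-h_{j})).
\]
A second application of Lemma~\ref{L-star} parametrizes $X(\bm{z})$, and shows that it is nonempty if and only if
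\begin{equation}
b_{ii'}^{\ast}+\max\{q_{i'}(\bm{z}),s_{i'}\}\leq\min\{r_{i}(\bm{z}),t_{i}\},
\qquad i,i'=1,\ldots,n.
\label{E-qr}
\end{equation}

We expand the maxima and minima. The comparisons of $s_{i'}$ with $t_{i}$ hold by \eqref{E-feasible}. The remaining ones, for all $j,l$ and all $i,i'$ with $b_{ii'}^{\ast}>-\infty$, are
\begin{equation}
\begin{aligned}
\frac{\kappa_{ij}z_{j}+\kappa_{i'l}z_{l}}{\kappa_{ij}+\kappa_{i'l}}
&\geq
\frac{\kappa_{ij}h_{j}+\kappa_{i'l}h_{l}+b_{ii'}^{\ast}-o_{ij}+o_{i'l}}{\kappa_{ij}+\kappa_{i'l}},
\\
z_{j}&\geq h_{j}+(b_{ii'}^{\ast}-o_{ij}+s_{i'})/\kappa_{ij},
\\
z_{l}&\geq h_{l}+(b_{ii'}^{\ast}-t_{i}+o_{i'l})/\kappa_{i'l}.
\end{aligned}
\label{E-terms}
\end{equation}
We index these inequalities by $e$ and write them as $\langle\bm{\alpha}_{e},\bm{z}\rangle\geq\theta_{e}$. Each vector $\bm{\alpha}_{e}=(\alpha_{ej})$ is nonnegative, has sum one and has at most two nonzero entries. We say that $e$ \emph{involves} the points $j$ with $\alpha_{ej}>0$. The right-hand sides $\theta_{e}$ are precisely the terms of the minimax formula in \cite[Theorem~5]{K20}. This proves the following lemma.

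\begin{lemma}\label{L-costs}
The set $X(\bm{z})$ is nonempty if and only if $\bm{z}$ belongs to the polyhedron $Z=\{\bm{z}\mid\langle\bm{\alpha}_{e},\bm{z}\rangle\geq\theta_{e}\text{ for all }e\}$. It then consists of the vectors $\bm{x}$ given by
\begin{equation}
x_{i}=y_{i}^{1/c_{i}},
\qquad
\bm{y}=\bm{B}^{\ast}\bm{v},
\qquad
\bm{q}(\bm{z})\oplus\bm{s}\leq\bm{v}\leq((\bm{r}(\bm{z})^{-}\oplus\bm{t}^{-})\bm{B}^{\ast})^{-}.
\label{E-solutions}
\end{equation}
\end{lemma}

The function $\Phi$ is nondecreasing in each argument. Hence $\theta$ is the minimum of $\Phi$ over $Z$, and the solution set of \eqref{P} is the union of $X(\bm{z})$ over all minimizers $\bm{z}$. For a vector $\bm{\xi}=(\xi_{e})$, we use throughout the notation
\[
\bm{\mu}=\sum_{e}\xi_{e}\bm{\alpha}_{e}.
\]

\subsection{Solution for Nonincreasing Coefficients}

Suppose that $\lambda_{1}\geq\cdots\geq\lambda_{k}$. By \eqref{E-Rado}, the function $\Phi$ is a maximum of finitely many linear forms. Linear programming duality gives
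\begin{equation}
\begin{gathered}
\theta=\max_{\bm{\xi}\in\Xi}\sum_{e}\xi_{e}\theta_{e},
\\
\Xi=\Big\{\bm{\xi}\geq\bm{0}\ \Big|\ \sum_{e}\xi_{e}=\Lambda_{k},\ \mu(J)\leq\Lambda_{|J|}\text{ for all }J\Big\}.
\end{gathered}
\label{E-dual}
\end{equation}

Given $\bm{\xi}\in\Xi$, call a set $J$ \emph{tight} if $\mu(J)=\Lambda_{|J|}$. The function $J\mapsto\Lambda_{|J|}$ is submodular, so tight sets are closed under union and intersection. Their indicator vectors are therefore spanned by those of one maximal chain of tight sets. This is the standard uncrossing argument \cite{Sch}.

The chain has at most $k-1$ nonempty members of size less than $k$. A tight set of size at least $k$ contains the support of $\bm{\mu}$. On the positive entries of $\bm{\xi}$, its equation merely repeats $\sum_{e}\xi_{e}=\Lambda_{k}$. Consequently, if $\bm{\xi}$ is a vertex of $\Xi$, then its positive entries form the unique solution of at most $k$ linear equations, and there are at most $k$ of them.

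Let $\bm{\xi}$ be an optimal vertex and $J$ be the support of $\bm{\mu}$. Then $|J|\leq2k$. Also $|J|\geq k$, because $\Lambda_{k}=\mu(J)\leq\Lambda_{|J|}$. By \eqref{E-Rado}, the ordered median of the costs in $J$ at any $\bm{x}\in X$ is at least
\[
\sum_{j\in J}\mu_{j}\varphi_{j}(\bm{x})\geq\sum_{e}\xi_{e}\theta_{e}=\theta.
\]
Thus $J$ is a determining set.

To find all minimizers, put $U_{\zeta}=\{j\mid z_{j}\geq\zeta\}$. Summation by parts yields
\[
\Phi(\bm{z})-\theta
=\int_{-\infty}^{\infty}\big(\Lambda_{|U_{\zeta}|}-\mu(U_{\zeta})\big)\,d\zeta
+\sum_{e}\xi_{e}(\langle\bm{\alpha}_{e},\bm{z}\rangle-\theta_{e}).
\]
For $\bm{z}\in Z$, the integrand and all summands are nonnegative. The integral vanishes exactly when every $U_{\zeta}$ is tight. Let $T_{j}$ be the smallest tight set that contains $j$. Then every $U_{\zeta}$ is tight if and only if $z_{l}\geq z_{j}$ whenever $l\in T_{j}$. We have reached the following result.

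\begin{theorem}\label{T-convex}
Let \eqref{E-feasible} hold and $\lambda_{1}\geq\cdots\geq\lambda_{k}>0$. Then the minimum in problem \eqref{P} is
\[
\theta=\bigoplus_{\bm{\xi}\in\mathop\mathrm{vert}\Xi}\ \bigotimes_{e}\theta_{e}^{\xi_{e}}.
\]
Each monomial has at most $k$ factors, and there is a determining set of at most $2k$ points.

Fix a maximizing vertex $\bm{\xi}$. The solutions are exactly the vectors \eqref{E-solutions}, where $\bm{z}\in Z$ satisfies
\[
\langle\bm{\alpha}_{e},\bm{z}\rangle=\theta_{e}\quad\text{if }\xi_{e}>0,
\qquad
z_{l}\geq z_{j}\quad\text{if }l\in T_{j}.
\]
\end{theorem}

For $k=1$ and $\lambda_{1}=1$, the polytope $\Xi$ is a simplex and the formula reads $\theta=\bigoplus_{e}\theta_{e}$. The greatest minimizer is $\bm{z}=(\theta,\ldots,\theta)^{T}$, and it alone produces all solutions. This is the main theorem of \cite{K20}.

The exponents are especially simple when $w_{j}=|c_{i}|=1$ for all $i,j$. System \eqref{E-terms} then reduces to
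\begin{equation}
z_{j}+z_{l}\geq a_{jl},\qquad j,l=1,\ldots,m.
\label{E-A}
\end{equation}
With $\bm{o}_{j}=(o_{ij})$, the symmetric matrix $\bm{A}=(a_{jl})$ is given by
\begin{align*}
a_{jl}&=h_{j}h_{l}(\bm{o}_{j}^{-}\bm{B}^{\ast}\bm{o}_{l}\oplus\bm{o}_{l}^{-}\bm{B}^{\ast}\bm{o}_{j}),\qquad j\ne l,
\\
a_{jj}&=h_{j}^{2}\big(\bm{o}_{j}^{-}\bm{B}^{\ast}\bm{o}_{j}\oplus(\bm{o}_{j}^{-}\bm{B}^{\ast}\bm{s}\oplus\bm{t}^{-}\bm{B}^{\ast}\bm{o}_{j})^{2}\big).
\end{align*}

Take $\lambda_{1}=\cdots=\lambda_{k}=1$ and apply the duality \eqref{E-dual} to this description of $Z$. We must maximize $\frac12\sum\xi_{jl}a_{jl}$ over nonnegative matrices with total sum $k$ in which the average of the sums of row $j$ and column $j$ is at most one for each $j$. Symmetrizing $(\xi_{jl})$ changes neither these averages nor the objective. We may thus require every row sum and every column sum to be at most one. Such matrices form a network flow polytope, whose vertices have $k$ ones in distinct rows and columns. The formula collapses to a single minor.

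\begin{corollary}\label{C-minor}
If \eqref{E-feasible} holds and $w_{j}=|c_{i}|=1$ for all $i,j$, then the least possible sum of the $k$ largest costs is $\frac12\delta_{k}(\bm{A})$ for each $k=1,\ldots,m$.
\end{corollary}

The case $k=m$ is a constrained form of the matching duality in \cite{TM,E}.

\subsection{Solution for Arbitrary Coefficients}

We now drop the monotonicity of the coefficients, and with it the convexity of $\Phi$. A \emph{labeling} is a map $\pi$ from the points to $\{1,\ldots,k\}$ that takes each value less than $k$ at most once. The points with labels less than $k$ are \emph{marked}. For levels $\tau_{1}\geq\cdots\geq\tau_{k}$, let $\bm{\tau}^{\pi}\in\mathbb{R}^{m}$ have the entries $\tau_{\pi(j)}$. Define
\begin{equation}
\Theta_{\pi}=\min\{\langle\bm{\lambda},\bm{\tau}\rangle\mid\tau_{1}\geq\cdots\geq\tau_{k},\ \bm{\tau}^{\pi}\in Z\}.
\label{P-pi}
\end{equation}
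This program is feasible, since all levels can be taken large. It is bounded, since some point $j$ is unmarked and forces $\tau_{k}\geq h_{j}$.

Fewer than $\rho$ points have labels less than $\rho$, so $\Phi(\bm{\tau}^{\pi})\leq\langle\bm{\lambda},\bm{\tau}\rangle$. Conversely, given $\bm{z}\in Z$, mark its $k-1$ largest entries by their ranks and put $\tau_{\rho}=z_{(\rho)}$. Then $\bm{z}\leq\bm{\tau}^{\pi}\in Z$ and $\Phi(\bm{z})=\langle\bm{\lambda},\bm{\tau}\rangle$. It follows that $\theta=\min_{\pi}\Theta_{\pi}$. Moreover, the solution set is the union of $X(\bm{\tau}^{\pi})$ over all $\pi$ with $\Theta_{\pi}=\theta$ and all optimal $\bm{\tau}$ in \eqref{P-pi}.

Put $J_{\rho}=\{j\mid\pi(j)\leq\rho\}$. With $\tau_{k}$ and the differences $\tau_{\rho}-\tau_{\rho+1}\geq0$ as variables, duality gives
\begin{equation}
\begin{gathered}
\Theta_{\pi}=\max_{\bm{\xi}\in\Xi_{\pi}}\sum_{e}\xi_{e}\theta_{e},
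\\
\Xi_{\pi}=\Big\{\bm{\xi}\geq\bm{0}\ \Big|\ \sum_{e}\xi_{e}=\Lambda_{k},\ \mu(J_{\rho})\leq\Lambda_{\rho}\text{ for }1\leq\rho<k\Big\}.
\end{gathered}
\label{E-dual-pi}
\end{equation}
There are only $k$ constraints besides nonnegativity, so each vertex has at most $k$ positive entries. For $\bm{\xi}\in\Xi_{\pi}$, the duality gap is
\begin{multline}
\langle\bm{\lambda},\bm{\tau}\rangle-\sum_{e}\xi_{e}\theta_{e}
=\sum_{\rho<k}(\Lambda_{\rho}-\mu(J_{\rho}))(\tau_{\rho}-\tau_{\rho+1})
\\
+\sum_{e}\xi_{e}(\langle\bm{\alpha}_{e},\bm{\tau}^{\pi}\rangle-\theta_{e}).
\label{E-gap}
\end{multline}
If $\bm{\xi}$ is optimal, then a feasible $\bm{\tau}$ is optimal exactly when every summand on the right vanishes.

We next show that a number of labelings that depends only on $k$ suffices to find $\theta$. For each $\pi$, choose an optimal $\bm{\xi}$ in \eqref{E-dual-pi} with at most $k$ positive entries. Let $K_{\pi}$ be the set of at most $2k$ points involved in the corresponding inequalities.

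Construct a tree whose root is the labeling without marked points. A child of $\pi$ is obtained by giving one unmarked point of $K_{\pi}$ a label less than $k$ that $\pi$ does not use. The depth is at most $k-1$, and each node has at most $2k(k-1)$ children. The tree therefore has at most $(2k^{2})^{k-1}$ nodes. Let $J$ be the union of $K_{\pi}$ over all nodes, enlarged to $k$ points if necessary. Then $|J|\leq(2k^{2})^{k}$.

Take $\bm{x}\in X$ that attains $\theta(J)$. Let $\tau_{1}\geq\cdots\geq\tau_{k}$ be the $k$ largest costs in $J$ at this site. Let $\pi'$ be the labeling that marks the $k-1$ costliest points of $J$ by their ranks, with ties broken arbitrarily. Then $\varphi_{j}(\bm{x})\leq\tau_{\pi'(j)}$ for all $j\in J$.

We descend from the root so that the current node $\pi$ always agrees with $\pi'$ on the points marked by $\pi$. Suppose that some $j\in K_{\pi}$ is marked by $\pi'$ but not by $\pi$. Since $\pi'$ uses the label $\pi'(j)$ only once, this label is unused in $\pi$, and we pass to the child that gives it to $j$. The descent ends at a node $\pi$ that agrees with $\pi'$ on all of $K_{\pi}$.

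Let $\bm{\xi}$ be the vector chosen at this node. Every $e$ with $\xi_{e}>0$ involves only points of $K_{\pi}$, so Lemma~\ref{L-costs} gives
\[
\langle\bm{\alpha}_{e},\bm{\tau}^{\pi}\rangle\geq\sum_{j}\alpha_{ej}\varphi_{j}(\bm{x})\geq\theta_{e}.
\]
The right-hand side of \eqref{E-gap} is thus nonnegative, whether or not $\bm{\tau}^{\pi}$ lies in $Z$. Hence
\[
\theta\geq\theta(J)=\langle\bm{\lambda},\bm{\tau}\rangle\geq\Theta_{\pi}\geq\theta.
\]
So $J$ is a determining set, and the tree contains an optimal labeling. We collect these conclusions in our main theorem.

\begin{theorem}\label{T-general}
Let \eqref{E-feasible} hold, and let $\lambda_{1},\ldots,\lambda_{k}\geq0$ with $\lambda_{k}>0$. Then the minimum in problem \eqref{P} is
\begin{equation}
\theta=\min_{\pi}\ \bigoplus_{\bm{\xi}\in\mathop\mathrm{vert}\Xi_{\pi}}\ \bigotimes_{e}\theta_{e}^{\xi_{e}},
\label{E-main}
\end{equation}
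where each monomial has at most $k$ factors. The outer minimum is attained at one of the at most $(2k^{2})^{k-1}$ labelings in the tree, and there is a determining set of at most $(2k^{2})^{k}$ points.

For every minimizing labeling $\pi$, whether in the tree or not, fix a maximizing vertex $\bm{\xi}$. The solutions are exactly the vectors \eqref{E-solutions} with $\bm{z}=\bm{\tau}^{\pi}\in Z$, where $\pi$ is such a labeling and the levels $\tau_{1}\geq\cdots\geq\tau_{k}$ satisfy
\[
\langle\bm{\alpha}_{e},\bm{\tau}^{\pi}\rangle=\theta_{e}\quad\text{if }\xi_{e}>0,
\qquad
\tau_{\rho}=\tau_{\rho+1}\quad\text{if }\rho<k\text{ and }\mu(J_{\rho})<\Lambda_{\rho}.
\]
\end{theorem}

The exponents in \eqref{E-main} solve linear systems of order at most $k$ formed from $\bm{\lambda}$, $w_{j}$ and $|c_{i}|$. The coordinates of the points, the addends and the bounds enter only through the $O(m^{2}n^{2})$ terms $\theta_{e}$. For fixed $k$, the formula has polynomial length.

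For example, let $k=2$ and $\lambda_{1}+\lambda_{2}=1$. It suffices to use labelings with one marked point $j$. The polytope $\Xi_{\pi}$ is a simplex cut by the half-space $\sum_{e}\xi_{e}\alpha_{ej}\leq\lambda_{1}$. Listing its vertices gives the following expression in ordinary arithmetic.

\begin{corollary}
If \eqref{E-feasible} holds, $k=2$ and $\lambda_{1}+\lambda_{2}=1$, then
\[
\theta=\min_{j}\max\left\{\max_{\alpha_{ej}\leq\lambda_{1}}\theta_{e},\
\max_{\alpha_{ej}<\lambda_{1}<\alpha_{e'j}}
\frac{(\alpha_{e'j}-\lambda_{1})\theta_{e}+(\lambda_{1}-\alpha_{ej})\theta_{e'}}{\alpha_{e'j}-\alpha_{ej}}\right\}.
\]
\end{corollary}

\subsection{Computation of the Solution}

We now process a node of the tree without listing all terms $\theta_{e}$. We count arithmetic operations and comparisons. By \cite{CM}, a linear program with $k$ variables and $M$ constraints can be solved deterministically in $(2k)^{O(k)}M$ operations. The output is the lexicographic optimum and a basis of at most $k$ constraints that defines it.

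Fix $\pi$. Each of the $2n$ functions $q_{i}(\bm{\tau}^{\pi})$ and $-r_{i}(\bm{\tau}^{\pi})$ is a maximum of affine functions. At most $k-1$ of these come from marked points. The others depend on $\tau_{k}$ alone, and we call them a \emph{family}. A \emph{reduced program} is obtained from \eqref{P-pi}, written in the form \eqref{E-qr}, by keeping only one or two members of each family. It has $O(k^{2}n^{2})$ constraints and is solved in $(2k)^{O(k)}n^{2}$ operations.

Let $\psi(\zeta)$ be the value of \eqref{P-pi} under the extra condition $\tau_{k}=\zeta$. Feasibility is preserved when all levels increase by the same amount, and the inequality $q_{i}\leq t_{i}$ bounds $\tau_{k}$ from below. Hence $\psi$ is finite on a closed ray, where it is convex, piecewise linear and at least $\Lambda_{k}\zeta$. It has a least minimizer $\zeta^{\ast}$. The same is true for every reduced program.

We have $\zeta^{\ast}\leq\zeta$ exactly when $\psi$ is finite and nondecreasing on $[\zeta,\zeta+\varepsilon]$ for small $\varepsilon>0$. Keep in each family a member that is largest on such an interval. The value function of this reduced program agrees with $\psi$ there. Comparing its least minimizer with $\zeta$ therefore decides whether $\zeta^{\ast}\leq\zeta$.

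We maintain a closed interval containing $\zeta^{\ast}$, initially $\mathbb{R}$, and subfamilies that have the same maxima on this interval as the original families. In one round, we pair off the members within each subfamily. If two paired functions do not cross in the interior of the interval, we discard the lower one. If any pairs remain, we test the median of their crossing points and shrink the interval accordingly. At least half of these pairs then lose a member as well.

A round reduces the total number of members beyond one per family by at least a quarter. After $O(\log(2mn))$ rounds, each subfamily has one member. The work outside the reduced programs is $O(mn+n\log(2mn))$. One more reduced program, with $\tau_{k}$ confined to the final interval, gives $\zeta^{\ast}$ and an optimal $\bm{\tau}$.

Finally, keep from each original family a member that is largest just to the left of $\zeta^{\ast}$ and one that is largest just to the right. The value function of this reduced program agrees with $\psi$ near $\zeta^{\ast}$, so by convexity its minimum is $\Theta_{\pi}$. Its basis provides an optimal $\bm{\xi}$ in \eqref{E-dual-pi} with at most $k$ positive entries, and thus the set $K_{\pi}$.

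The matrix $\bm{B}^{\ast}$ is computed once, by the Floyd--Warshall algorithm, which also tests $\mathop\mathrm{Tr}(\bm{B})\leq0$. At the best node, we obtain a site from \eqref{E-solutions} with $\bm{v}=\bm{q}(\bm{\tau}^{\pi})\oplus\bm{s}$. Since $n^{2}\log(2mn)=O(mn+n^{3})$, summation over the tree gives the next bound.

\begin{theorem}\label{T-time}
The minimum in problem \eqref{P}, an optimal site and a determining set of at most $(2k^{2})^{k}$ points can be found deterministically in $(2k)^{O(k)}(mn+n^{3})$ operations.
\end{theorem}

\section{Sharpness of the Solution}

Our examples are built from functions of one variable. Let $\bm{u}=(u_{\nu})$ range over a compact box, and let each of $F_{1},\ldots,F_{m}$ be a maximum of finitely many pieces $\sigma u_{\nu}+\eta$. Choose $R>0$ that bounds all $|u_{\nu}|$, $|\sigma u_{\nu}|$ and $|\eta|$.

Take the $u_{\nu}$ as coordinates, with scaling coefficient $1$. For each piece, add a coordinate $x_{i}\in[-R,R]$ and impose $x_{i}=\sigma u_{\nu}$. If $\sigma\ne0$, this is done with $c_{i}=1/\sigma$ and two entries of $\bm{B}$ equal to $0$. If $\sigma=0$, it is done with $c_{i}=1$ and $f_{i}=g_{i}=0$. All other entries of $\bm{B}$ are $-\infty$.

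Let $p_{ij}=-3R-\eta$ if $x_{i}$ represents a piece $\sigma u_{\nu}+\eta$ of $F_{j}$, and $p_{ij}=0$ otherwise. In the first case, $|x_{i}-p_{ij}|=\sigma u_{\nu}+\eta+3R$ lies in $[R,5R]$. In the second case, it is at most $R$. With $w_{j}=1$, $h_{j}=-3R$ and $d_{j}=5R$, we get $\varphi_{j}=F_{j}$.

\begin{lemma}\label{L-realize}
Convex piecewise linear functions on a compact box, each of which depends on one coordinate, are the costs of an instance of \eqref{P} that can be constructed in polynomial time. If all slopes are $0$ or $\pm1$, then the instance has $w_{j}=|c_{i}|=1$.
\end{lemma}

We also need a way to encode permutations by sorting. Consider numbers $u_{0},v_{0},\ldots,u_{N},v_{N}$ such that
\begin{equation}
u_{0}-v_{0}\geq N-\tfrac12,
\qquad
0\leq v_{\nu}-u_{\nu}\leq1,\quad\nu=1,\ldots,N.
\label{E-chain}
\end{equation}
Sort them and split the sorted list into $N+1$ consecutive pairs. Let $P\geq0$ be the sum of the gaps within the pairs.

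Form a multigraph on the $2N+2$ symbols whose edges are the pairs and the links $u_{\nu}v_{\nu}$ for $\nu\geq1$. The vertices $v_{0}$ and $u_{0}$ have degree one and all others have degree two, so a path leads from $v_{0}$ to $u_{0}$. The total increase along the path is at most $P$ plus the number of links traversed from $u_{\nu}$ to $v_{\nu}$. If $P<1/2$, this number exceeds $N-1$, which gives the following lemma.

\begin{lemma}\label{L-chain}
If \eqref{E-chain} holds and $P<1/2$, then for some permutation $\omega$ of $1,\ldots,N$ the pairs are
\[
\{v_{0},u_{\omega(1)}\},\ \{v_{\omega(1)},u_{\omega(2)}\},\ \ldots,\ \{v_{\omega(N)},u_{0}\}.
\]
\end{lemma}

\subsection{Size of Determining Sets}

Call a point \emph{indispensable} if its omission lowers the minimum. Such a point belongs to every determining set.

First, fix any coefficients and choose $M\geq1$ with $M\lambda_{k}>\Lambda_{k-1}$. Consider the $2k$ costs $u_{\nu}$ and $-Mu_{\nu}$ on $[-1,1]^{k}$. At least $k$ of them are always nonnegative, so $\theta=0$. If one cost is omitted, make its partner at most $-1$ and set the other coordinates to $1/M$. The objective is then at most $\Lambda_{k-1}/M-\lambda_{k}<0$. All $2k$ points are indispensable.

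Next, let $w_{j}=|c_{i}|=1$, so that $Z$ is given by \eqref{E-A}. Scan the pairs $\{j,l\}$, loops included, in order of nonincreasing $a_{jl}$. Add a pair to a graph unless one of its ends already has $k$ neighbors, where a loop counts as one neighbor. Stop as soon as the graph has no vertex cover of size at most $k-1$. This must happen, because after a full scan each of the $m\geq k$ points would belong to every such cover. Let $J$ be the set of ends of the edges. Before the last step, at most $k-1$ vertices covered all edges, so $k\leq|J|\leq(k-1)(k+1)+2=k^{2}+1$.

For $\bm{x}\in X$, let $\zeta$ be the $k$th largest cost in $J$. Put $z_{j}=\max\{\varphi_{j}(\bm{x}),\zeta\}$ in $J$ and $z_{j}=\zeta$ outside $J$. At most $k-1$ entries exceed $\zeta$, and \eqref{E-A} holds on the edges of the graph. If $\{j,l\}$ was rejected because of $j$, then an earlier neighbor $l'$ of $j$ has $z_{l'}=\zeta$, and
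\[
z_{j}+z_{l}\geq z_{j}+z_{l'}\geq a_{jl'}\geq a_{jl}.
\]
Some edge has both ends at level $\zeta$, so $2\zeta\geq a_{jl}$ for every pair that was not scanned. Thus $\bm{z}\in Z$. Since $\Phi(\bm{z})$ equals the ordered median of the costs in $J$, the set $J$ is determining.

For a lower bound of the same order, let $k\geq3$, $N=\lceil k/2\rceil$ and $L=\lfloor k/2\rfloor$. On $[0,2]^{N}$, take for each $\nu$ a group that consists of the cost $u_{\nu}$ and $L$ copies of $2-u_{\nu}$. Let $\Phi(\bm{z})=z_{(N)}+z_{(k)}$. If $M\geq1$ is the least of the group maxima, then $z_{(N)}\geq M$. All costs of one group and one cost of every other group are at least $2-M$, so $z_{(k)}\geq2-M$ and $\theta\geq2$. If a copy of $2-u_{\nu}$ is omitted, then $u_{\nu}=1$, with the other coordinates equal to $2$, gives the value $1$. Hence $NL=\lfloor k^{2}/4\rfloor$ points are indispensable.

We turn to the general case. Let $N\geq2$, and choose numbers $\sigma_{1},\ldots,\sigma_{N}$ strictly between $1-1/(2N(N+1))$ and $1$. Use the box and the functions
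\[
u_{0}\in[N+\tfrac12,N+1],\quad v_{0}=1;
\qquad
u_{\nu}\in[0,N+1],\quad v_{\nu}=\sigma_{\nu}u_{\nu}+1\quad(\nu\geq1).
\]
Then $1-1/(2N)\leq v_{\nu}-u_{\nu}\leq1$ for $\nu\geq1$, and \eqref{E-chain} holds.

For each permutation $\omega$, equating the two members of every pair in Lemma~\ref{L-chain} defines a point $\bm{u}^{\omega}$ of the box. By that lemma, these points are exactly the zeros of $P$. Their coordinates
\[
u_{0}^{\omega}=1+\sigma_{\omega(N)}+\sigma_{\omega(N)}\sigma_{\omega(N-1)}+\cdots+\sigma_{\omega(N)}\cdots\sigma_{\omega(1)}
\]
are distinct polynomials in the $\sigma_{\nu}$. We choose the $\sigma_{\nu}$ so that all $N!$ values differ.

For each $\nu\geq0$, the function $u_{\nu}^{2}-v_{\nu}^{2}$ is strictly convex in $u_{\nu}$. Let $\ell_{\nu\omega}$ be its tangent at $u_{\nu}^{\omega}$, and put
\[
G_{\nu}=\max_{\omega}\ell_{\nu\omega},
\qquad
G(\bm{u})=G_{0}(u_{0})+\cdots+G_{N}(u_{N}).
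\]
At $\bm{u}^{\omega}$, the numbers $u_{\nu}$ are a rearrangement of the numbers $v_{\nu}$, so $G(\bm{u}^{\omega})=0$. Subdivide the box into finitely many polytopes on which both $P$ and $G$ are affine. At each vertex, either $P>0$ or $P=G=0$. Hence $P+\varepsilon G\geq0$ on the whole box for some $\varepsilon>0$.

Define three groups of costs:
\begin{align*}
&C-u_{\nu}-v_{\nu}+\varepsilon G_{\nu}(u_{\nu}),&&\nu=1,\ldots,N;
\\
&u_{\nu}\ \text{ and }\ v_{\nu},&&\nu=0,\ldots,N;
\\
&-C-u_{0}-v_{0}+\varepsilon\ell_{0\omega}(u_{0}),&&\text{one for each }\omega.
\end{align*}
The constant $C$ is so large that each group lies above the next throughout the box. Let $k=3N+3$, and let $\bm{\lambda}$ consist of $N$ ones, then $N+1$ copies of $(2,0)$, and then a final one.

The second group contributes $\sum_{\nu}(u_{\nu}+v_{\nu})+P$ to the objective, and the third contributes its maximum. The objective therefore equals $(N-1)C+P+\varepsilon G$, and its minimum is attained at every $\bm{u}^{\omega}$. At $\bm{u}^{\omega}$, the cost indexed by $\omega$ is the unique largest one in the third group, so its omission lowers the value. Thus $N!$ points are indispensable. Other values of $k$ are reached by adding one or two large constant costs, with the same number of leading ones in $\bm{\lambda}$.

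By Lemma~\ref{L-realize}, all these examples are instances of \eqref{P}. Together with Theorems~\ref{T-convex} and~\ref{T-general}, they give the following statement.

\begin{theorem}\label{T-sharp}
The worst-case size of a smallest determining set, over all $m$ and $n$, is
\begin{enumerate}
\item exactly $2k$, for each choice of $\lambda_{1}\geq\cdots\geq\lambda_{k}>0$;
\item between $\lfloor k^{2}/4\rfloor$ and $k^{2}+1$, over all coefficients and all instances with $w_{j}=|c_{i}|=1$, for $k\geq3$;
\item between $(\lfloor k/3\rfloor-1)!$ and $(2k^{2})^{k}$, over all coefficients and all instances, for $k\geq9$.
\end{enumerate}
In the second case, one set of at most $k^{2}+1$ points is determining for all choices of $\lambda_{1},\ldots,\lambda_{k}$ at once.
\end{theorem}

\subsection{Running Time}

The Exponential Time Hypothesis (ETH) asserts that 3-SAT cannot be solved in time subexponential in the number of variables. The Common Matching Weight problem asks whether two balanced complete bipartite graphs with nonnegative integer edge weights have perfect matchings of equal weight. Under ETH, it cannot be solved in time $2^{o(N\log N)}$ times a polynomial in the bit size, where $2N$ is the total number of vertices \cite[Corollary~7]{So}.

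Form an $(N\times N)$-matrix $\bm{W}$ whose diagonal blocks are the first weight matrix and the negative of the second. Let every other entry exceed the sum of all weights. The question becomes whether
\begin{equation}
W_{\omega(1),1}+\cdots+W_{\omega(N),N}=0
\label{E-zero}
\end{equation}
for some permutation $\omega$. We encode this question in problem \eqref{P}.

For $i=1,\ldots,N+1$, put
\[
E_{i}(\zeta)=2i\zeta-i^{2},
\qquad
H_{i}(\zeta)=(2N+4)\zeta-E_{i}(\zeta),
\qquad
\beta_{i}=\frac{2(N+2-i)}{i}.
\]
Then $\gamma_{i}=\beta_{i}E_{i}-2H_{i}$ is a constant. The functions $E=\max_{i}E_{i}$ and $H=\min_{i}H_{i}$ have slopes between $2$ and $2N+2$, and coincide with $E_{i}$ and $H_{i}$ on $[i-\frac12,i+\frac12]$. Therefore $\beta_{i}E-2H\geq\gamma_{i}$ everywhere, with equality on that interval.

Let $k=3N+1$, and let $\bm{\lambda}$ consist of $N$ ones followed by
\[
\beta_{N+1},\ 0,\ \beta_{N},\ 0,\ \ldots,\ 0,\ \beta_{1}.
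\]
Scale $\bm{W}$ so that $(2N+2)\Lambda_{k}|W_{\nu i}|\leq1/8$ for all entries. For $\nu=1,\ldots,N$, let $u_{\nu}\in[\frac34,N+\frac14]$ and
\[
E^{\nu}=\max_{1\leq i\leq N}E_{i+1}(u_{\nu}+1+W_{\nu i}),
\qquad
H^{\nu}=\min_{1\leq i\leq N}H_{i+1}(u_{\nu}+1+W_{\nu i}).
\]
The first group of costs is $C-H(u_{\nu})-H^{\nu}$, where $C=6(N+2)^{2}$. The second group consists of all $E(u_{\nu})$, all $E^{\nu}$, and the constants $E(1)$ and $E(N+1)$. The first group always lies above the second. These $k+1$ costs satisfy the assumptions of Lemma~\ref{L-realize}. Denote the objective by $F_{\bm{W}}(\bm{u})$, and put
\[
\Gamma=NC+H(1)+H(N+1)+\gamma_{1}+\cdots+\gamma_{N+1}.
\]

First replace $\bm{W}$ by the zero matrix. With $v_{0}=1$, $u_{0}=N+1$ and $v_{\nu}=u_{\nu}+1$, condition \eqref{E-chain} holds, and $E^{\nu}=E(v_{\nu})$, $H^{\nu}=H(v_{\nu})$. Let $\zeta_{i}'\leq\zeta_{i}$ be the $i$th pair from the bottom in the sorted list of all $u_{\nu}$ and $v_{\nu}$. Since $E$ is increasing,
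\begin{multline}
F_{\bm{0}}(\bm{u})=\Gamma+\sum_{i=1}^{N+1}\big(\beta_{i}E(\zeta_{i})-2H(\zeta_{i})-\gamma_{i}\big)
\\
+\sum_{i=1}^{N+1}\big(H(\zeta_{i})-H(\zeta_{i}')\big)\geq\Gamma+2P.
\label{E-F0}
\end{multline}

Restoring $\bm{W}$ changes each cost by at most $1/(8\Lambda_{k})$, and hence the objective by at most $1/8$. So $F_{\bm{W}}(\bm{u})\leq\Gamma$ implies $P\leq1/16$. By adding the gaps along the path of Lemma~\ref{L-chain}, we obtain a permutation $\omega$ with
\begin{equation}
|u_{\omega(i)}-i|\leq1/8,\qquad i=1,\ldots,N.
\label{E-near}
\end{equation}

Now take any $\bm{u}$ and $\omega$ that satisfy \eqref{E-near}, and let $\nu=\omega(i)$. At the point $u_{\nu}+1$, the piece $E_{i+1}$ exceeds every other piece by at least $(7/8)^{2}-(1/8)^{2}=3/4$. The piece $H_{i+1}$ lies below the others by the same margin. The entries of $\bm{W}$ move each piece by at most $1/8$. Hence
\[
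E^{\nu}=E(v_{\nu}'),\qquad H^{\nu}=H(v_{\nu}'),\qquad v_{\nu}'=u_{\nu}+1+W_{\nu i},
\]
and $v_{\nu}'$ is within $1/4$ of $i+1$.

The equality in \eqref{E-F0} therefore holds for $F_{\bm{W}}$ with $v_{\nu}'$ in place of $v_{\nu}$. Put $v_{0}'=1$ and $\omega(0)=\omega(N+1)=0$. The $i$th pair is $\{v_{\omega(i-1)}',u_{\omega(i)}\}$ and lies in $[i-\frac14,i+\frac14]$, so
\[
F_{\bm{W}}(\bm{u})=\Gamma+\sum_{i=1}^{N+1}2(N+2-i)\,|u_{\omega(i)}-v_{\omega(i-1)}'|.
\]

If this value is at most $\Gamma$, then all the differences vanish, and adding them gives \eqref{E-zero}. Conversely, if \eqref{E-zero} holds, then the point with $u_{\omega(i)}=i+\sum_{i'<i}W_{\omega(i'),i'}$ satisfies \eqref{E-near} and has value $\Gamma$. Thus $\theta\leq\Gamma$ exactly when \eqref{E-zero} is solvable. The construction takes polynomial time and has $k=3N+1$, which proves the next result.

\begin{theorem}\label{T-ETH}
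Unless ETH fails, problem \eqref{P} with rational data, including $\bm{\lambda}$, cannot be solved in time $2^{o(k\log k)}$ times a polynomial in the bit size of the input. This holds even when $m=k+1$.
\end{theorem}

\section{Location with Rectilinear Distance}

In the plane, the substitution $\tilde{x}_{1}=x_{1}+x_{2}$, $\tilde{x}_{2}=x_{2}-x_{1}$ turns rectilinear distance into Chebyshev distance. We use it as in \cite{K20}. Consider problem \eqref{P} with rectilinear distance in both the costs and the distance bounds. Let the site be confined to the rectangle
\[
f_{1}\leq x_{1}+x_{2}\leq g_{1},\qquad f_{2}\leq x_{2}-x_{1}\leq g_{2}
\]
and to either the vertical strip $a\leq x_{1}\leq b$ or the tilted strip $a\leq cx_{1}-x_{2}\leq b$, where $a\leq b$. We may assume $c\ne\pm1$, since otherwise the strip only changes the rectangle.

Put $c_{1}=c_{2}=1$ for the vertical strip, and $c_{1}=c-1$, $c_{2}=c+1$ for the tilted one. Both strips then take the form $2a\leq c_{1}\tilde{x}_{1}-c_{2}\tilde{x}_{2}\leq2b$. We arrive at a Chebyshev problem with $n=2$ and
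\begin{equation}
o_{1j}=c_{1}(p_{1j}+p_{2j}),
\qquad
o_{2j}=c_{2}(p_{2j}-p_{1j}),
\qquad
\bm{B}^{\ast}=\begin{pmatrix}0&2a\\-2b&0\end{pmatrix}.
\label{E-plane}
\end{equation}

\begin{corollary}
With the data \eqref{E-plane}, the rectilinear problem is feasible if and only if $\bm{t}^{-}\bm{B}^{\ast}\bm{s}\leq0$. Its minimum is then given by \eqref{E-main}, and its solutions are
\[
x_{1}=\frac12\left(\frac{y_{1}}{c_{1}}-\frac{y_{2}}{c_{2}}\right),
\qquad
x_{2}=\frac12\left(\frac{y_{1}}{c_{1}}+\frac{y_{2}}{c_{2}}\right),
\]
where $\bm{y}$ ranges over the vectors described in Theorem~\ref{T-general}. One solution can be found in $(2k)^{O(k)}m$ operations.
\end{corollary}

\section{Conclusions}

The terms of the tropical minimax formula describe all attainable bounds on the costs, by inequalities that involve two points each. From this description we have derived the minimum and the full solution set for every nonnegative combination of the $k$ largest costs, under the same weights and constraints as in the minimax problem. The minimum is determined by a number of points that depends only on $k$, and for fixed $k$ it is computed in $O(mn+n^{3})$ operations. The growth $k^{\Theta(k)}$ is unavoidable for the number of points and, under ETH, for the running time.

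The two lower bounds of order $k^{\Omega(k)}$ use the scaling coefficients $c_{i}$. We do not know whether they persist for arbitrary weights when all $c_{i}=1$. The exact constant in the quadratic bound also remains open. Negative coefficients $\lambda_{\rho}$ are not covered, because the objective is then no longer monotone in the costs.

\end{document}
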